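\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ave}[1]{\langle #1\rangle}
\newcommand{\aave}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks

\title{Hydrodynamic limits beyond shocks for a nearest-leader Enskog-type traffic model with driver-assist vehicles}
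\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove global-in-time hydrodynamic limits, for large and discontinuous data, of an Enskog-type traffic equation on a ring road. Vehicles obey the controlled binary rule of Chiarello, Piccoli and Tosin. In our version of the kinetic model they interact with their nearest leader, stop at the jam density and have a locally single-valued Lagrangian marker. The speed laws are strictly concave up to a speed limit, and the macroscopic data stay below this limit and away from vacuum. First, we establish an H-theorem under an explicit bound on the slope of the recommended headway. Next, for interactions of fixed strength, we prove convergence to the local Maxwellian of the entropy solution of a Generic Second Order Model (GSOM). Unless the initial speed is constant, this convergence holds if and only if the penetration rate is much larger than the Knudsen number. Without control, and for well-prepared data and quasi-invariant interactions, we obtain a third order model instead. Finally, we show that, in compact classes of admissible feedbacks, an optimiser for the GSOM is asymptotically optimal for the kinetic dynamics.
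\end{abstract}

\section{Introduction}
Second order traffic models, such as the Aw-Rascle-Zhang (ARZ) model~\cite{AR,Zhang}, its generalised version (GARZ)~\cite{FHS} and the Generic Second Order Models (GSOM)~\cite{Lebacque}, are used above all to describe queues. The tail of a queue is a shock wave. Hence a derivation of these models from vehicle interactions is of limited use unless it remains valid after shocks have formed.

Kinetic theory suggests such a derivation. Klar and Wegener~\cite{KW97,KW00} recognised that one needs an \textit{Enskog-type} equation, in which a vehicle and its leader occupy different positions. This approach was developed further in~\cite{DT,DTZ,CT}. In~\cite{CPT}, which is our starting point, Chiarello, Piccoli and Tosin consider binary interactions acting on the headway. They find a third order model when no control is present, and a GSOM when a driver-assist device steers the headway towards a recommended value. They then choose this value by optimising the GSOM. These limits are formal, as they rest on a Taylor expansion of the collision operator and on a local equilibrium closure. In particular, the penetration rate $p$ of the driver-assist vehicles disappears from the GSOM, which in~\cite{CPT} is expected to be valid only when $p$ is large enough.

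Rigorous results concern other settings. Choi and Yun~\cite{CY} derive smooth solutions of the pressureless Euler system from a Paveri-Fontana-type equation. Discontinuous solutions of the ARZ model have been obtained from deterministic follow-the-leader systems~\cite{AKMR,DFR}. Very recently, Guerra and Meroni~\cite{GM} identified the zero relaxation limit of the macroscopic ARZ model for large data. The last three works use bounds on the total variation. No such bounds are known for Enskog-type traffic equations, where interactions occur at random times and vehicles with different speeds cross each other.

In this paper we prove both limits predicted in~\cite{CPT} for a variant of their kinetic equation. We keep their binary rule, but make three modelling choices. The leader of a vehicle is its nearest neighbour ahead, and the controller estimates the density from the mean distance to that leader. Speeds saturate at a speed limit and vanish at the jam density. Finally, the Lagrangian marker is locally single-valued, an ansatz which is made in~\cite{CPT} for the local equilibria and which we build into the equation. We assume speed laws strictly concave below the speed limit, and macroscopic data which stay below this limit and away from vacuum. Denoting the Knudsen number by $\eta$, our contributions are the following:
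\begin{enumerate*}[label=\roman*)]
\item under an explicit bound on the slope of the recommended headway, we find an H-theorem for the controlled equation (Theorem~\ref{thm:H});
\item under the same bound, we prove convergence to the entropy solution of the GSOM for all times, with interactions of fixed strength and measurable data which need not be small or close to local equilibrium (Theorem~\ref{thm:GSOM});
\item in the same theorem we show that, for a non-constant initial speed, the exact condition on the penetration rate is $p/\eta\to\infty$, so that $p$ may even tend to zero;
\item for $p=0$ and well-prepared data, we derive a third order model in the quasi-invariant regime, with no relation between $\eta$ and the strength of the interactions (Theorem~\ref{thm:third}).
\end{enumerate*}
To our knowledge, these are the first rigorous derivations of discontinuous solutions of ARZ-type models from an Enskog-type equation with binary interactions.

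The proofs use neither total variation bounds nor a comparison principle for the kinetic equation. The key observation is that, with the nearest-leader kernel, the crossing of vehicles contributes to the entropy balance only through a covariance, which has a sign. We combine it with several known ideas. Leading vehicle distributions go back to~\cite{KW97}, and Boltzmann-type kernels depending on the mass between two agents to~\cite{BD}. The differential identity satisfied by an exponential average was exploited for non-local traffic models in~\cite{BS}. We extend the macroscopic entropy away from equilibrium in the spirit of~\cite{CLL}; where the braking constraint is inactive, our entropy has the form of those used in~\cite{GM}. A single entropy is known to select the solution of a convex scalar conservation law~\cite{Panov,DOW}. We adapt the Hamilton-Jacobi comparison of~\cite{DOW} to Young measures and measurable markers.

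The paper is organised as follows. In Section~\ref{sect:kinetic}, we introduce the kinetic model and prove the H-theorem. In Section~\ref{sect:macro}, we give a uniqueness criterion for the macroscopic models. In Section~\ref{sect:limits}, we prove the hydrodynamic limits. In Section~\ref{sect:opt}, we apply them to the design of the recommended headway. In Section~\ref{sect:conclusions}, we discuss what remains open.

\section{Kinetic description of controlled traffic}
\label{sect:kinetic}
We consider a ring road of length $\ell>1$, so that all fields are $\ell$-periodic in $x\in\R$. The total mass of the vehicles and the jam density are both equal to $1$. At density $\rho$, the free space per vehicle is therefore $g=\frac{1}{\rho}-1$. We write $a\wedge b:=\min\{a,b\}$ and $a_+:=\max\{a,0\}$. Constants denoted by $C$ do not depend on $\eta\in(0,1]$.

\subsection{Microscopic binary control}
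A driver with headway $s\geq 0$ and Lagrangian marker $w$ in a compact interval $\Omega$ aims at the speed $V(s,w)$. We write the recommended headway as $s_d(\rho,w)=S(\frac{1}{\rho}-1,w)$ and we set
$$ U(g,w):=V(S(g,w),w), \qquad E(g,w):=\int_0^gU(r,w)\,dr. $$

\begin{assumption}
\label{ass:V}
The functions $V:\R_+\times\Omega\to[0,1]$ and $S:\R_+\times\Omega\to\R_+$ are Lipschitz continuous. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $V(0,w)=S(0,w)=0$, $0\leq\partial_sV\leq L$ and $0\leq\partial_gS\leq\sigma$;
\item there are $s_1,g_1>0$ such that $V(s,w)=1$ for $s\geq s_1$ and $S(g,w)\geq s_1$ for $g\geq g_1$;
\item $V(\cdot,w)$ and $U(\cdot,w)$ are concave, and strictly concave where they are smaller than $1$.
\end{enumerate}
\end{assumption}

Condition (ii) is a speed limit common to all drivers, as in~\cite{CMR}. An example is the speed law of~\cite{CPT} truncated at such a limit, $V=1\wedge\frac{ws}{a+s}$ with $a>0$ and $\Omega\subset(1,+\infty)$, together with $S(g,w)=g$. This choice of $S$ leads to the GARZ model.

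Let $v$ be the speed of a vehicle, $v_\ast$ that of its leader and $d:=v_\ast-v$. The controlled binary rule derived in~\cite{CPT} can be written as
\begin{equation}
	s'=(1-\theta\Theta)(s+\gamma d)+\theta\Theta S, \qquad \theta:=\frac{\gamma^2}{\nu+\gamma^2}\in(0,1).
	\label{eq:rule}
\end{equation}
Here $\gamma>0$ is the reaction time, $\nu>0$ is the cost of the control and $\Theta\in\{0,1\}$ is a Bernoulli variable with mean $p$, drawn at each interaction. The leader is unaffected. We always assume $\gamma L<1$, which gives $s'\geq 0$ whenever $v\leq V(s,w)$.

\subsection{Enskog-type kinetic description}
Let $f=f(t,x,s)\geq 0$ be the distribution function, $\rho:=\int f\,ds$ the density and $j:=\int vf\,ds$ the flux. The vehicle count $m(t,x)$ is defined by
$$ \partial_xm=\rho, \qquad \partial_tm=-j, \qquad m(0,0)=0. $$
Think of $1/\eta$ as the number of vehicles. Under molecular chaos they form a Poisson process of intensity $f/\eta$. The first vehicle ahead of $x$ then has the law $k(t,x,x_\ast)f(t,x_\ast,s_\ast)\,dx_\ast\,ds_\ast$, where
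\begin{equation}
	k(t,x,x_\ast):=\frac{1}{\eta}\exp\left(-\frac{1}{\eta}\int_x^{x_\ast}\rho(t,r)\,dr\right), \qquad x_\ast>x.
	\label{eq:k}
\end{equation}
We take~\eqref{eq:k} as the definition of the interaction kernel and denote by an overbar the average with respect to this probability law. The mean distance to the leader is $\eta\tau$, where
$$ \tau(t,x):=\int_x^{+\infty}k(t,x,x_\ast)\,dx_\ast\leq\frac{2\ell}{\eta}. $$
Thus a vehicle perceives the density $1/\tau$ and the free space $g:=(\tau-1)_+$. We will see that $y:=m-\eta\log\tau$ is the vehicle count associated with the perceived density. Given a Lipschitz $1$-periodic function $W^\eta:\R\to\Omega$ and a constant $K>0$, we define the marker and the speed as
\begin{equation}
	w(t,x):=W^\eta(y(t,x)), \qquad v(t,x,s):=V(s\wedge Kg,\,w).
	\label{eq:v}
\end{equation}
The first formula implies $\partial_tw+\overline{v_\ast}\,\partial_xw=0$, cf.~\eqref{eq:D} below. The second one contains a \textit{braking constraint}: nobody acts on a headway larger than $K$ times the free space. The constant $K$ may be arbitrarily large, and the constraint will be inactive on the limit solutions. The kinetic equation is
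\begin{equation}
	\partial_tf+\partial_x(vf)=\frac{\lambda}{\eta}Q(f), \qquad
	\int_{\R_+}Q(f)\phi\,ds:=\mathbb{E}_\Theta\int_{\R_+}\overline{\phi(s')-\phi(s)}\,f\,ds,
	\label{eq:Enskog}
\end{equation}
where $\lambda>0$ is the interaction frequency and $s'$ is given by~\eqref{eq:rule} with $v_\ast=v(t,x_\ast,s_\ast)$ and $S=S(g,w)$. By a \textit{solution} we mean a non-negative distributional solution, weakly continuous in time, such that $e^sf$ is bounded on bounded time intervals.

\begin{remark}
In~\cite{CPT} the leader is located exactly at $x+s$ and the controller reads the pointwise value of $\rho$. A formal linearisation of that equation about a uniform Maxwellian with headway $h$ gives, for the growth rate $z$ of the wave number $\xi$,
$$ z^2+\frac{\rho}{2}\left[p\theta+\gamma(1-p\theta)(1-e^{i\xi h})\partial_sV\right]z+\frac{i}{2}\xi\rho^2p\theta\,\partial_sV\,\partial_\rho s_d=0. $$
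If $p\,\partial_\rho s_d\neq 0$ then one root has real part of order $\sqrt{|\xi|}$ for large $|\xi|$. This is one reason for changing the kernel. The computation is not used below.
\end{remark}

\begin{assumption}
\label{ass:data}
The macroscopic data $\rho_0$, $w_0$ are measurable, with $w_0\in\Omega$, $0<\rho_-\leq\rho_0\leq 1$ and $\int_0^\ell\rho_0\,dx=1$. We denote by $X_0$ the inverse of $x\mapsto\int_0^x\rho_0$ and we set $W:=w_0\circ X_0$. The kinetic data satisfy:
\begin{enumerate}[label=(\roman*)]
\item $f_0^\eta\geq 0$ has unit mass, $e^sf^\eta_0$ is bounded for each $\eta$, and $\iint sf_0^\eta\,ds\,dx\leq C$;
\item the density $\rho_0^\eta$ of $f_0^\eta$ satisfies $\rho_-\leq\rho_0^\eta\leq 1$ and converges weakly to $\rho_0$;
\item $W^\eta\to W$ in $L^1(0,1)$ and $\sqrt{\eta}\Lip W^\eta\to 0$.
\end{enumerate}
\end{assumption}

Such kinetic data exist for every $\rho_0$, $w_0$. For (iii), it suffices to mollify $W$ at the scale $\eta^{1/4}$. Since $\int k\rho\,dx_\ast=1$, condition (ii) gives $1\leq\tau\leq 1/\rho_-$ at $t=0$.

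We use the notation
$$ D:=\partial_t+v\partial_x, \qquad \ave{\psi}:=\int_0^\ell\int_{\R_+}\overline{\psi}\,f\,ds\,dx, \qquad \aave{\psi}:=\int_0^T\ave{\psi}\,dt, $$
where $T>0$ is arbitrary and fixed. Thus $\ave{\cdot}$ is the expectation over a vehicle and its leader.

\begin{lemma}
\label{lem:basic}
Under Assumptions~\ref{ass:V} and~\ref{ass:data}, equation~\eqref{eq:Enskog} has a global solution. Every solution satisfies $\tau\geq 1$ and, almost everywhere,
\begin{equation}
	\eta\partial_x\tau=\rho\tau-1, \qquad \eta D\tau=\overline{d}+\tau(\rho v-j), \qquad \partial_xy=\frac{1}{\tau}, \qquad Dy=-\frac{\overline{d}}{\tau}.
	\label{eq:D}
\end{equation}
Moreover, for every periodic Lipschitz function $\varphi(x)$,
\begin{equation}
	\ave{\varphi\,(v_\ast^2-v^2)}=-\eta\int_0^\ell\overline{v_\ast^2}\,\partial_x\varphi\,dx.
	\label{eq:flux}
\end{equation}
\end{lemma}
\begin{proof}
The function $m$ is Lipschitz and $k=\eta^{-1}e^{-(m(x_\ast)-m(x))/\eta}$. Differentiating under the integral sign we get
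$$ \eta\partial_x\tau=\rho\tau-1, \qquad \eta\partial_t\tau=\overline{v_\ast}-\tau j, \qquad \eta\partial_x\overline{v_\ast^2}=\rho\overline{v_\ast^2}-\int v^2f\,ds, $$
whence~\eqref{eq:D} and~\eqref{eq:flux}. Where $\tau<1$ we have $j=0$ by~\eqref{eq:v}, hence $\partial_t\tau\geq 0$. Therefore the bound $\tau\geq 1$ is preserved.

For the existence, fix $\eta$ and let $N:=2\|e^sf_0^\eta\|_\infty$. Consider the pairs $(\tilde f,\tilde m)$ on $[0,T_0]$ with the given initial values and unit mass, such that
$$ 0\leq\tilde f\leq Ne^{-s}, \quad \partial_x\tilde m=\int\tilde f\,ds, \quad |\partial_t\tilde m|\leq N, \quad
	\left|\frac{d}{dt}\iint\phi\tilde f\,ds\,dx\right|\leq\left(1+\frac{2\lambda}{\eta}\right)\|\phi\|_{W^{1,\infty}} $$
for all $\phi(x,s)$. They form a convex set, which is compact for the uniform-in-time weak convergence of $\tilde f$ and the uniform convergence of $\tilde m$. Compute $g$, $w$, $v$ and the law of the leader from $(\tilde f,\tilde m)$. Then~\eqref{eq:Enskog} becomes a linear, mass-preserving equation whose speed is Lipschitz in $x$, with a constant depending on $N$ and $\eta$. The map $s\mapsto s'$ has slope at least $(1-\theta)(1-\gamma L)$ and satisfies $s'\leq s+C_\eta$. Hence the gain operator is positive and bounded in the norm $\|e^s\cdot\|_\infty$, with a bound independent of $N$.

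The linear equation thus has a unique solution, and for small $T_0$ the resulting pair $(f,m)$ belongs to the same set. It depends continuously on $(\tilde f,\tilde m)$, because $g$, $w$, $v$ converge uniformly and the averages over the leader converge pointwise. Schauder's theorem gives a local solution of~\eqref{eq:Enskog}. For this solution $\partial_x\tau\geq-1/\eta$ and $0<\partial_xy\leq 1$, so $\partial_xv\geq-C_\eta$ independently of $N$. Therefore $\|e^sf(t)\|_\infty$ grows at most exponentially and the solution can be continued for all times.
\end{proof}

All our statements hold for any choice of solutions, so we will not need their uniqueness.

\subsection{H-theorem}
The strengths of the follow-the-leader and of the control terms are measured by
$$ A:=\lambda\gamma(1-p\theta), \qquad B:=\lambda p\theta. $$
Consider an observable $\Psi(s,g,y)$ which is $1$-periodic in $y$ and locally Lipschitz, with polynomially growing Lipschitz constants. We call it \textit{admissible} if it is convex in $s$ and if $\partial_g\Psi$ is continuous and non-increasing in $s$. We denote by $|\Psi_y|$ its local Lipschitz constant in $y$. Displaying only the first argument of $\Psi$, we set
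$$ \cR\Psi:=d\,\partial_g\Psi(s)+\frac{A}{\gamma}\bigl[\Psi(s+\gamma d)-\Psi(s)\bigr]+B\bigl[\Psi(S)-\Psi(s)\bigr]. $$

\begin{lemma}
\label{lem:balance}
If $\Psi$ is admissible and $\varphi(t,x)\geq 0$ is Lipschitz and periodic then
\begin{equation}
	\frac{d}{dt}\ave{\varphi\Psi}\leq\ave{\Psi D\varphi}+\ave{\varphi|\Psi_y||d|}+\frac{1}{\eta}\ave{\varphi\cR\Psi}.
	\label{eq:balance}
\end{equation}
\end{lemma}
\begin{proof}
Since $e^sf$ is bounded, we may test~\eqref{eq:Enskog} with $\varphi\Psi$. By convexity,
$$ \mathbb{E}_\Theta\Psi(s')\leq(1-p\theta)\Psi(s+\gamma d)+p\theta\Psi(S), $$
which gives the last two terms of $\cR\Psi$. By~\eqref{eq:D} and $\tau\geq 1$,
$$ D\Psi\leq\frac{1}{\eta}\overline{d}\,\partial_g\Psi+\frac{\tau}{\eta}(\rho v-j)\partial_g\Psi+|\Psi_y|\,\overline{|d|}. $$
The middle term accounts for the crossing of vehicles. At fixed $(t,x)$,
$$ \int(\rho v-j)\partial_g\Psi\,f\,ds=\frac{1}{2}\iint\bigl(v(s)-v(r)\bigr)\bigl(\partial_g\Psi(s)-\partial_g\Psi(r)\bigr)f(s)f(r)\,ds\,dr\leq 0, $$
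because $v$ is non-decreasing and $\partial_g\Psi$ is non-increasing in $s$.
\end{proof}

Our conditions on the control and on the braking constraint are
\begin{equation}
	\sigma<A(1-\gamma L)+\frac{B}{4L}, \qquad K\geq\frac{\lambda^2}{\sigma L^2}.
	\label{eq:stab}
\end{equation}
Since $\gamma(1-\gamma L)\leq\frac{1}{4L}$, the bound on $\sigma$ is non-decreasing in $p$. In particular, it holds for every $p\in[0,1]$ if $\sigma<\lambda\gamma(1-\gamma L)$.

\begin{theorem}
\label{thm:H}
Let Assumptions~\ref{ass:V}, \ref{ass:data} and condition~\eqref{eq:stab} hold, and set $c:=A+\frac{B}{2L}$. There are $\epsilon>0$ and a function $H(s,g,w)\geq 0$, uniformly Lipschitz in $w$, such that $H(s,g,W^\eta(y))$ is admissible and
\begin{gather}
	s-s_1\leq cH\leq s+cg, \qquad |v-U(g,w)|^2+|V(s,w)-U(g,w)|^2\leq C(H-E), \label{eq:H.coercive} \\
	\cR H\leq\frac{1}{2}(v_\ast^2-v^2)-\epsilon d^2-\epsilon B(H-E). \label{eq:RH}
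\end{gather}
Consequently, every solution of~\eqref{eq:Enskog} satisfies
\begin{equation}
	\frac{d}{dt}\ave{H}+\frac{\epsilon}{2\eta}\ave{d^2+B(H-E)}\leq C\eta{(\Lip W^\eta)}^2.
	\label{eq:Htheorem}
\end{equation}
The constants depend on $S$ only through the constants in Assumption~\ref{ass:V}. They are uniform for $p$ in compact subsets of $[0,1]$ on which~\eqref{eq:stab} holds.
\end{theorem}
\begin{proof}
We omit $w$ from the notation. We have $\sigma<c\leq\lambda/L$, hence $\alpha:=c/K\leq\sigma/c<1$. Define $\hat s\leq s\leq\check s$ by
$$ \hat s:=s\wedge Kg, \qquad s=\alpha\hat s+(1-\alpha)\check s. $$
Thus $\hat s=\check s=s$ if $s\leq Kg$, whereas $\check s=(s-cg)/(1-\alpha)$ if $s>Kg$. The map $g\mapsto cg-S(g)$ is an increasing bijection of $\R_+$, so we may define a function $P$ by
$$ P(cg-S(g)):=U(g), \qquad P(z):=0 \quad\text{for } z\leq 0. $$
It satisfies $0\leq P'\leq L\sigma/(c-\sigma)$. With $\Phi(s):=\int_0^sV(r)\,dr$, we set
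\begin{equation}
	cH(s,g):=\alpha\Phi(\hat s)+(1-\alpha)\Phi(\check s)+\int_0^{cg-s}P(z)\,dz.
	\label{eq:H}
\end{equation}
The first bounds in~\eqref{eq:H.coercive} follow from the convexity of $\Phi$ and from $s-s_1\leq\Phi(s)\leq s$. Both $V$ and $P$ are Lipschitz in $w$, and they equal $1$ for $s\geq s_1$ and $z\geq cg_1$, respectively. Hence $H$ is uniformly Lipschitz in $w$.

On both sides of the line $s=Kg$ we find
\begin{equation}
	c\,\partial_sH=V(\check s)-P(cg-s), \qquad \partial_gH=V(\hat s)-V(\check s)+P(cg-s).
	\label{eq:dH}
\end{equation}
In particular,
\begin{equation}
	\partial_gH+c\,\partial_sH=v.
	\label{eq:key}
\end{equation}
The difference $V(\hat s)-V(\check s)$ vanishes for $s\leq Kg$ and is non-increasing afterwards, so $\partial_gH$ is non-increasing in $s$. Moreover,
$$ 0\leq\partial_s^2H\leq M:=\frac{L}{c-\sigma}. $$
Indeed, for $s<Kg$ we have $c\,\partial_s^2H\leq L+L\sigma/(c-\sigma)=cM$. For $s>Kg$ the term $P$ vanishes and $c\,\partial_s^2H\leq L/(1-\alpha)\leq cM$. Therefore $H$ is admissible.

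Since $S(g)\leq\sigma g\leq Kg$, at $s=S(g)$ we have $\partial_sH=0$ and $\partial_gH=U(g)$. It follows that $H(S(g),g)=E(g)$. As $\partial_sH$ is monotone and $M$-Lipschitz in $s$, we obtain
\begin{equation}
	H-E\geq\frac{{(\partial_sH)}^2}{2M}.
	\label{eq:gap}
\end{equation}
If $s\geq S(g)$ then $P(cg-s)\leq U(g)\leq v\leq V(s)\leq V(\check s)$. If $s\leq S(g)$ then $V(\check s)=V(s)=v\leq U(g)\leq P(cg-s)$. In both cases $|v-U|$ and $|V(s)-U|$ are at most $c|\partial_sH|$, which completes the proof of~\eqref{eq:H.coercive}.

By Taylor's formula and~\eqref{eq:key},
$$ \cR H\leq vd-\frac{B}{2L}d\,\partial_sH+\frac{A\gamma M}{2}d^2-B(H-E). $$
Now $vd=\frac{1}{2}(v_\ast^2-v^2)-\frac{1}{2}d^2$. Furthermore, by Young's inequality and~\eqref{eq:gap},
$$ \frac{B}{2L}|d\,\partial_sH|\leq(1-\epsilon)B(H-E)+\frac{BM}{8L^2(1-\epsilon)}d^2. $$
The first condition in~\eqref{eq:stab} is equivalent to $M\bigl(A\gamma+\frac{B}{4L^2}\bigr)<1$, hence~\eqref{eq:RH} holds for small $\epsilon$. Finally, we take $\varphi=1$ in~\eqref{eq:flux} and~\eqref{eq:balance}. Since $|H_y|\leq C\Lip W^\eta$, Young's inequality gives~\eqref{eq:Htheorem}.
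\end{proof}

The function $H$ grows only linearly in $g$, so it does not prevent macroscopic gaps from opening. We exclude them by a second observable.

\begin{lemma}
\label{lem:gaps}
Let Assumptions~\ref{ass:V} and~\ref{ass:data} hold, and let $A$ be bounded above and away from zero. If $\aave{d^2}\leq C\eta$ then $\sup_{t\leq T}\ave{\tau^2}\leq C$.
\end{lemma}
\begin{proof}
Let $g_2:=\max\{g_1,s_1/K\}$ and $r:=A(g-g_2)-s\wedge s_1$. The observable $\Psi:=\frac{1}{2}r_+^2$ is admissible, and $\cR\Psi=0$ for $g\leq g_2$. For $g>g_2$ we have $S\geq s_1$, so $\Psi(S)\leq\Psi(s)$. We also have $v=V(s,w)$, so $\gamma d\leq\gamma(1-v)\leq s_1-s\wedge s_1$. This implies $(s+\gamma d)\wedge s_1\geq s\wedge s_1+\gamma d$, whence
$$ \Psi(s+\gamma d)\leq\frac{1}{2}{(r-\gamma d)}_+^2\leq\Psi(s)-\gamma d\,r_++\frac{\gamma^2}{2}d^2. $$
As $\partial_g\Psi=Ar_+$, we get $\cR\Psi\leq\frac{1}{2}A\gamma d^2$. By~\eqref{eq:balance} with $\varphi=1$, $\ave{\Psi}$ remains bounded on $[0,T]$.
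\end{proof}

\section{Entropy solutions of the macroscopic models}
\label{sect:macro}
\subsection{Lagrangian formulation}
Both limit models contain the equations
\begin{equation}
	\partial_t\rho+\partial_x(\rho u)=0, \qquad \partial_t(\rho w)+\partial_x(\rho wu)=0, \qquad u=V(h,w),
	\label{eq:macro}
\end{equation}
where $h$ is the macroscopic headway. The GSOM of~\cite{CPT} is obtained by closing them with
\begin{equation}
	h=s_d(\rho,w),
	\label{eq:GSOM}
\end{equation}
and the third order model by adding instead
\begin{equation}
	\partial_t(\rho h)+\partial_x(\rho hu)=A\,\partial_xu.
	\label{eq:third}
\end{equation}
In~\cite{CPT} the coefficient on the right-hand side of~\eqref{eq:third} is $\frac{\gamma}{2}\rho^2h$. Here it is a constant, because every vehicle reacts to one leader at a fixed rate. For~\eqref{eq:third} we prescribe a measurable initial headway such that
\begin{equation}
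	0\leq h_0\leq A\left(\frac{1}{\rho_0}-1\right).
	\label{eq:h0}
\end{equation}

Let $X(t,m)$ be the position of the vehicle with label $m$. At $x=X(t,m)$ we have $\rho=1/\partial_mX$, $u=\partial_tX$ and $w=W(m)$. In these coordinates~\eqref{eq:third} says that $h-A\partial_mX$ is constant in time. Both models therefore reduce to $\partial_tX=\cU(\partial_mX,m)$, where $\cU(\tau,m)$ is defined for $\tau\geq\tau_-(m)$ by
\begin{align}
	\cU(\tau,m)&:=U(\tau-1,W(m)), & \tau_-&:=1 && \text{for~\eqref{eq:GSOM}}, \label{eq:U.GSOM} \\
	\cU(\tau,m)&:=V\bigl(A(\tau-\tau_-(m)),W(m)\bigr), & \tau_-&:=\left(\frac{1}{\rho_0}-\frac{h_0}{A}\right)\circ X_0 && \text{for~\eqref{eq:third}}. \label{eq:U.third}
\end{align}
In both cases $\tau_-\geq 1$. The function $\cU(\cdot,m)$ is concave, non-decreasing and $L_1$-Lipschitz, vanishes at $\tau_-$ and equals $1$ for $\tau\geq\tau_1$, with constants $L_1$, $\tau_1$ independent of $m$. For $a\in[0,1)$ we denote by $R(a,m)$ the unique solution $\tau$ of $\cU(\tau,m)=a$. We set $\cE(\tau,m):=\int_{\tau_-(m)}^\tau\cU(r,m)\,dr$. Throughout, we assume that the initial speed $u_0$ is below the speed limit:
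\begin{equation}
	a_0:=\esssup u_0=\esssup_m\cU(X_0'(m),m)<1.
	\label{eq:a0}
\end{equation}

\begin{definition}
An \textit{entropy solution} is a Lipschitz function $X$ on $[0,T]\times\R$ with $X(0,\cdot)=X_0$, $X(t,m+1)=X(t,m)+\ell$ and $\partial_mX\geq\tau_-$, such that
$$ \partial_tX=\cU(\partial_mX,m) \quad\text{a.e.}, \qquad \partial_t\cE(\partial_mX,m)\leq\frac{1}{2}\partial_m{(\partial_tX)}^2 \quad\text{in } \mathcal{D}'((0,T)\times\R). $$
\end{definition}

The change of variables $x=X(t,m)$ is bi-Lipschitz. As in~\cite{Wagner}, it turns $X$ into a weak solution of the Eulerian system satisfying $\partial_t(\rho\cE)+\partial_x(\rho u\cE-\frac{1}{2}u^2)\leq 0$.

\subsection{A uniqueness criterion}
\label{sect:unique}
The kinetic equation will first produce a weaker object. Let $\mu_{t,m}$ be a measurable family of probability measures on $[\tau_-(m),+\infty)$, $1$-periodic in $m$, whose second moment is integrable on $(0,T)\times(0,1)$. Let $X$ be continuous, with $X(0,\cdot)=X_0$ and $X(t,m+1)=X(t,m)+\ell$. For functions $G(t,m,x,\tau)$ and $\varphi(t,m,x)$ we write
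$$ I[G]:=\int_0^T\!\!\int_0^1\!\!\int G(t,m,X(t,m),\tau)\,d\mu_{t,m}(\tau)\,dm\,dt, $$
$$ D_t\varphi:=\partial_t\varphi+\cU\partial_x\varphi, \qquad D_m\varphi:=\partial_m\varphi+\tau\partial_x\varphi. $$
We call $(X,\mu)$ a \textit{relaxed solution} if
\begin{equation}
	\partial_tX=\int\cU\,d\mu, \qquad \partial_mX=\int\tau\,d\mu, \qquad I\left[\cE D_t\varphi-\frac{1}{2}\cU^2D_m\varphi\right]\geq 0
	\label{eq:relaxed}
\end{equation}
for every smooth $\varphi\geq 0$ which is invariant under $(m,x)\mapsto(m+1,x+\ell)$ and vanishes near $t=0$ and $t=T$. The dependence of $\varphi$ on $x$ is essential, as it records the correlation between the entropy and the oscillations of the trajectories.

\begin{proposition}
\label{prop:unique}
Under~\eqref{eq:a0} there is at most one relaxed solution. If it exists then $\mu=\delta_{\partial_mX}$, $\partial_tX\leq a_0$ and $X$ is the unique entropy solution.
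\end{proposition}
\begin{proof}
We call \textit{subsolution} a continuous function $\zeta\in H^1_{\mathrm{loc}}$, with the same periodicity as $X$, such that $\zeta(0,\cdot)\leq X_0$, $\partial_m\zeta\geq\tau_-$ and $\partial_t\zeta\leq\cU(\partial_m\zeta,m)$ a.e. If $(X,\mu)$ is a relaxed solution then $X$ is a subsolution by Jensen's inequality.

\medskip
\textit{Step 1: $X$ is the largest subsolution.} Let $\zeta$ be a subsolution, let $\delta>0$ be small and set $\zeta^\delta(t,m):=\frac{1}{\delta}\int_t^{t+\delta}\zeta(r,m)\,dr$ for $t\leq T-\delta$. Then $\partial_t\zeta^\delta$ is continuous, $\partial_t\zeta^\delta\leq\cU(\partial_m\zeta^\delta,m)$ by concavity, and $\zeta^\delta(0,\cdot)\leq X_0+\delta$. Choose a smooth periodic function between $\partial_t\zeta^\delta-2\delta$ and $\partial_t\zeta^\delta-\delta$, and let $a(t,m)$ be its positive part. Then $a$ is Lipschitz, $0\leq a\leq 1-\delta$ and $R:=R(a,m)\leq\partial_m\zeta^\delta$. The function $\phi:=\zeta^\delta-2\delta-3\delta t-x$ satisfies
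\begin{equation}
	D_t\phi\leq a-\cU-\delta, \qquad D_m\phi\geq R-\tau.
	\label{eq:phi}
\end{equation}
We will show that $\phi\leq 0$ on the graph of $X$. This holds, strictly, for small $t$.

Introduce the constant $\kappa:=\delta^2/(2L_1)$, the relative entropy and its flux:
$$ e:=\int_R^\tau(\cU(r,m)-a)\,dr=\cE-a\tau+\int_0^aR(b,m)\,db, \qquad q:=\frac{1}{2}{(\cU-a)}^2. $$
The averages of $D_t\varphi$ and $D_m\varphi$ with respect to $\mu$ are the derivatives of $\tilde\varphi:=\varphi(t,m,X(t,m))$. Moreover,
$$ I[\tau D_t\varphi-\cU D_m\varphi]=\iint(\partial_mX\,\partial_t\tilde\varphi-\partial_tX\,\partial_m\tilde\varphi)\,dm\,dt=0. $$
We apply this identity to $a\varphi$ and integrate by parts the terms of $e+\kappa$ and $q$ which do not depend on $\tau$. Then~\eqref{eq:relaxed} becomes
$$ I[(e+\kappa)D_t\varphi-qD_m\varphi]\geq I\bigl[\varphi\bigl((\tau-R)\partial_ta-(\cU-a)\partial_ma\bigr)\bigr]. $$
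Since $e\geq\delta{(\tau-\tau_1)}_+$, there is a constant $C_\delta$, independent of $\varphi$, such that
\begin{equation}
	I[(e+\kappa)D_t\varphi-qD_m\varphi]\geq-C_\delta I[\varphi(e+\kappa)].
	\label{eq:relative}
\end{equation}

By the concavity of $\cU$, the integral $e$ is at least the area $\frac{1}{2}(\cU-a)(\tau-R)$ of the triangle if $\tau\geq R$, and at most this area if $\tau\leq R$. In both cases
$$ (a-\cU)e+(\tau-R)q\leq 0. $$
Furthermore, ${(\cU-a)}^2\leq 2L_1e$, so $\kappa|a-\cU|\leq\delta\sqrt{\kappa e}\leq\frac{\delta}{2}(e+\kappa)$. Together with~\eqref{eq:phi}, these inequalities give
\begin{equation}
	(e+\kappa)D_t\phi-qD_m\phi\leq-\frac{\delta}{2}(e+\kappa).
	\label{eq:sign}
\end{equation}

Let $\Gamma(r):=r_+^2e^{\Lambda r}$ with $\Lambda>2C_\delta/\delta$, so that $\Gamma'\geq\Lambda\Gamma$. Let $0\leq\chi\in C_c^\infty(0,T-\delta)$ be non-increasing outside an initial interval on which $\phi<0$ on the graph of $X$. We may take $\varphi=\chi(t)\Gamma(\phi)$ in~\eqref{eq:relative}. Indeed, $\cE\leq\tau$ is square integrable and $\zeta^\delta$ is a limit of smooth functions, both uniformly and in $H^1$. The term containing $\chi'$ is non-positive, so~\eqref{eq:relative} and~\eqref{eq:sign} yield
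$$ \left(\frac{\Lambda\delta}{2}-C_\delta\right)I[\chi\Gamma(\phi)(e+\kappa)]\leq 0. $$
Hence $\phi\leq 0$ on the graph of $X$ for $t<T-\delta$. Letting $\delta\to 0^+$ we get $\zeta\leq X$. In particular, $X$ is unique.

\medskip
\textit{Step 2: $\partial_tX=\cU(\partial_mX,m)$ a.e.} We use the bump construction of Perron's method~\cite{Ishii}. A function of two variables which is non-decreasing in each of them is differentiable a.e.~\cite{CC}. Let $(t_0,m_0)$, with $0<t_0<T$, be a point of differentiability of $X$, with gradient $(a,b)$ and $b\geq\tau_-(m_0)$. Assume that $m_0$ is a Lebesgue point of $R(r,\cdot)$ for every rational $r\in[0,1)$. Suppose that $a<\cU(b,m_0)$. Choose a rational $r$ strictly between these two numbers, and $\kappa>0$ such that $a+\kappa\leq r$ and $R(r,m_0)\leq b-\kappa$. The function
\begin{align*}
	\zeta:={}&X(t_0,m_0)+\varepsilon+a(t-t_0)-\kappa\bigl(|t-t_0|+|m-m_0|\bigr) \\
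	&+\int_{m_0}^m\bigl(b+R(r,n)-R(r,m_0)\bigr)\,dn
\end{align*}
satisfies $\partial_t\zeta\leq r$ and $\partial_m\zeta\geq R(r,m)$. It is smaller than $X$ on the boundary of a small ball centred at $(t_0,m_0)$, provided $\varepsilon>0$ is small enough. Replacing $X$ by $\max\{X,\zeta\}$ in this ball, and extending by periodicity, we obtain a larger subsolution. This contradicts Step~1.

\medskip
\textit{Step 3: conclusion.} Let $\beta(m)$ be the right derivative of $\cU(\cdot,m)$ at $R(a_0,m)$, so that $(1-a_0)/\tau_1\leq\beta\leq L_1$. By concavity and $X_0'\leq R(a_0,\cdot)$, the function $\psi:=X-X_0-a_0t$ satisfies $\partial_t\psi\leq\beta\,\partial_m\psi$. It is therefore non-increasing in time along the curves $t+\int_0^m\beta^{-1}\,dn=\text{const}$, whence $\psi\leq 0$. Consequently, $X(t+\varepsilon,m)-a_0\varepsilon$ is a subsolution on $[0,T-\varepsilon]$. Step~1 on this interval gives $\partial_tX\leq a_0$.

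By Step~2, $\int\cU\,d\mu=\cU(\int\tau\,d\mu,m)\leq a_0<1$. Strict concavity forces $\mu=\delta_{\partial_mX}$ with $\partial_mX\leq\tau_1$, so $X$ is an entropy solution. Conversely, every entropy solution defines a relaxed solution, as one sees by testing its entropy inequality with $\varphi(t,m,X(t,m))$.
\end{proof}

\section{Hydrodynamic limits}
\label{sect:limits}
Let $f^\eta$ be solutions of~\eqref{eq:Enskog}, and let $X^\eta(t,\cdot)$ be the generalised inverse of the vehicle count $m(t,\cdot)$. We say that $f^\eta$ \textit{converges to the local Maxwellian} of an entropy solution $X$, with headway $h$, if for every $T>0$
\begin{equation}
	\sup_{[0,T]\times\R}|X^\eta-X|+\aave{|\tau-\partial_mX|+|v-\partial_tX|+|w-W|}\to 0
	\label{eq:conv1}
\end{equation}
and
\begin{equation}
	\aave{|s-h|}\to 0
	\label{eq:conv2}
\end{equation}
as $\eta\to 0^+$. Inside the brackets, the macroscopic fields are evaluated at $(t,m(t,x))$. Thus spacings, speeds, markers and headways converge strongly, label by label. In particular, $f^\eta\rightharpoonup\rho\,\delta(s-h)$ weakly as measures in $(t,x,s)$.

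The map $x\mapsto m(t,x)$ sends $\rho\,dx$ to the Lebesgue measure. Since $|y-m|\leq\eta\log(2\ell/\eta)$, Assumption~\ref{ass:data}(iii) gives at once
\begin{equation}
	\aave{|w-W|}\to 0.
	\label{eq:w}
\end{equation}

\subsection{Passage to the limit}
The next statement covers both models. We extend $\cU$ and $\cE$ by zero for $\tau<\tau_-$.

\begin{proposition}
\label{prop:limit}
Let Assumptions~\ref{ass:V}, \ref{ass:data} and condition~\eqref{eq:a0} hold. Suppose that there are admissible observables $H=H^\eta\geq 0$ with $\cR H\leq\frac{1}{2}(v_\ast^2-v^2)$ and $|H_y|\leq C\Lip W^\eta$. Suppose also that
\begin{gather}
	\aave{d^2}\leq C\eta, \qquad \sup_{t\leq T}\ave{\tau^2}\leq C, \label{eq:P1} \\
	\aave{|v-\cU(\tau,m)|+|H-\cE(\tau,m)|+{(\tau_-(m)-\tau)}_+}\to 0. \label{eq:P2}
\end{gather}
Then the entropy solution $X$ exists and~\eqref{eq:conv1} holds.
\end{proposition}
\begin{proof}
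Set $\tau^\eta(t,m):=\tau(t,X^\eta(t,m))$. For $\chi\in C_c^\infty(\R)$, the continuity equation and $\partial_x(x+\eta\tau)=\rho\tau$ give
$$ \frac{d}{dt}\int_\R\chi(m)x\rho\,dx=\int_\R\chi(m)j\,dx, \qquad \int_\R\chi'(m)(x+\eta\tau)\rho\,dx=-\int_\R\chi(m)\tau\rho\,dx. $$
In other words, $\partial_tX^\eta$ is the mean speed $j/\rho\in[0,1]$ at $x=X^\eta$, and $\partial_m(X^\eta+\eta\tau^\eta)=\tau^\eta$. By~\eqref{eq:P1}, the functions $X^\eta+\eta\tau^\eta$ are uniformly H\"older continuous in $m$ and are at $L^2$ distance $O(\eta)$ from $X^\eta$ at each time. Since $X^\eta$ is monotone in $m$, their uniform distance tends to zero as well. Moreover, $X^\eta$ is $1$-Lipschitz in $t$ and $X^\eta(0,\cdot)\to X_0$.

Along a subsequence, $X^\eta$ therefore converges uniformly to a continuous function $X$, and $\tau^\eta$ generates a Young measure $\mu$ with integrable second moment. By~\eqref{eq:P2}, $\mu$ is supported in $\{\tau\geq\tau_-\}$ and the two equalities in~\eqref{eq:relaxed} hold.

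To prove the inequality in~\eqref{eq:relaxed}, we apply~\eqref{eq:balance} to $H$ with the weight $\varphi(t,y,x)$. By~\eqref{eq:D}, $D\varphi=\partial_t\varphi+v\partial_x\varphi-\overline{d}\,\partial_m\varphi/\tau$. As $\cE\leq\tau$, $\tau\geq 1$ and $|d|\leq 1$, we have
$$ \aave{H|d|/\tau}\leq\aave{|d|+|H-\cE|}\to 0, \qquad \aave{|H_y||d|}\leq C\sqrt{\eta}\Lip W^\eta\to 0. $$
Hence
$$ \aave{H(\partial_t\varphi+v\partial_x\varphi)}+\frac{1}{2\eta}\aave{\varphi(t,y,x)(v_\ast^2-v^2)}\geq-o(1). $$
In the second term we replace $\varphi(t,y,x)$ by $\varphi(t,m,x+\eta\tau)$. These weights differ by at most $C\eta\tau$, so the error is at most $C\aave{\tau|d|}\leq C\sqrt{\eta}$. The $x$-derivative of the new weight is $\rho(\partial_m\varphi+\tau\partial_x\varphi)$. Therefore~\eqref{eq:flux} gives
$$ \aave{H(\partial_t\varphi+v\partial_x\varphi)}-\frac{1}{2}\aave{v_\ast^2(\partial_m\varphi+\tau\partial_x\varphi)}\geq-o(1). $$
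By~\eqref{eq:P1}, \eqref{eq:P2} and the boundedness of the speeds, we may replace $H$ by $\cE$ and both $v$ and $v_\ast$ by $\cU$. We may also evaluate the derivatives of $\varphi$ at $(t,m,X(t,m))$. The integrand is then a fixed Carath\'eodory function of $(t,m,\tau^\eta)$ with linear growth in $\tau^\eta$, and in the limit we get~\eqref{eq:relaxed}.

By Proposition~\ref{prop:unique}, $X$ is the entropy solution and $\mu$ is a Dirac mass. Hence the whole family converges and $\tau^\eta\to\partial_mX$ in $L^1$. Together with~\eqref{eq:w} and~\eqref{eq:P2}, this gives~\eqref{eq:conv1}.
\end{proof}

\subsection{Derivation of the third order model}
Without control we work with quasi-invariant interactions, as is done in~\cite{CPT}. Each interaction is weak, and the frequency grows so that their mean effect is unchanged.

\begin{theorem}
\label{thm:third}
Let $p=0$, let $V$ satisfy Assumption~\ref{ass:V} and let Assumption~\ref{ass:data} hold. Fix $0<A<K$. Let $\gamma=\gamma_\eta\to 0$ at an arbitrary rate and $\lambda=A/\gamma$. Assume that $h_0$ satisfies~\eqref{eq:h0}, that $\esssup V(h_0,w_0)<1$ and that
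$$ \rho_0^\eta\to\rho_0 \quad\text{in } L^1(0,\ell), \qquad \int_0^\ell\int_{\R_+}|s-h_0(x)|^2f_0^\eta\,ds\,dx\to 0. $$
Then the third order model~\eqref{eq:macro}, \eqref{eq:third} has a unique entropy solution, and $f^\eta$ converges to its local Maxwellian.
\end{theorem}
\begin{proof}
Since $B=0$, the function $S$ plays no role. We define $H$ by~\eqref{eq:H} with $c=A$ and $P\equiv 0$. Formulas~\eqref{eq:dH} and~\eqref{eq:key} remain true, $H$ is admissible and $0\leq A\,\partial_s^2H\leq L/(1-A/K)$. For small $\gamma$ we deduce
$$ \cR H\leq vd+C\gamma d^2\leq\frac{1}{2}(v_\ast^2-v^2)-\frac{1}{4}d^2. $$
As in~\eqref{eq:Htheorem}, this gives $\aave{d^2}\leq C\eta$. Lemma~\ref{lem:gaps} then yields~\eqref{eq:P1}.

Let $\tau_-$ be as in~\eqref{eq:U.third} and let $\tau_-^\eta$ be its mollification at the scale $\eta^{1/4}$. The observable
$$ \Psi:=\frac{1}{2}{\bigl(A(1+g-\tau_-^\eta(y))-s\bigr)}^2 $$
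is admissible, $\cR\Psi=\frac{1}{2}A\gamma d^2$ and $|\Psi_y|\leq C\eta^{-1/4}\sqrt{\Psi}$. By~\eqref{eq:balance},
\begin{equation}
	\frac{d}{dt}\ave{\Psi}\leq\ave{\Psi}+C(\gamma+\sqrt{\eta})\frac{\ave{d^2}}{\eta}.
	\label{eq:z}
\end{equation}
At $t=0$ the maps $X^\eta$ are uniformly bi-Lipschitz and converge to $X_0$. Hence $h_0\circ X^\eta\to h_0\circ X_0$ and $\partial_mX^\eta=(1/\rho_0^\eta)\circ X^\eta\to X_0'$ in $L^2$. By~\eqref{eq:k}, $\tau^\eta$ is an exponential average of $\partial_mX^\eta$ at the scale $\eta$, so it also converges to $X_0'$. Therefore $\ave{\Psi}\to 0$ at $t=0$ and, by~\eqref{eq:z}, uniformly on $[0,T]$.

It follows that $s-A(\tau-\tau_-(m))\to 0$ in mean square. Since $s\geq 0$, both ${(\tau_--\tau)}_+$ and $s-\tilde s$ tend to zero, where $\tilde s:=A{(\tau-\tau_-)}_+$. We have $\tilde s\leq Kg$ because $\tau_-\geq 1$. Hence, at $s=\tilde s$ and $w=W(m)$, we have $v=\cU(\tau,m)$ and $H=\Phi(\tilde s)/A=\cE(\tau,m)$. As $v$ and $H$ are Lipschitz in $(s,w)$, we obtain~\eqref{eq:P2}. Proposition~\ref{prop:limit} gives~\eqref{eq:conv1}, and~\eqref{eq:conv2} follows with $h=A(\partial_mX-\tau_-)$.
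\end{proof}

\begin{remark}
If $A=1$ and $h_0=\frac{1}{\rho_0}-1$ then $h=\frac{1}{\rho}-1$ for all times, and the limit is the GARZ model. If instead $w_0$ is constant then the ansatz on the marker is void. The limit is still a $2\times 2$ system of ARZ type, whose marker $A/\rho-h$ is generated by the binary interactions themselves.
\end{remark}

\subsection{Derivation of the GSOM with driver-assist vehicles}
We come to our main result. Here the interactions are not assumed to be quasi-invariant, and the initial distribution of the headways is arbitrary within Assumption~\ref{ass:data}.

\begin{theorem}
\label{thm:GSOM}
Let Assumptions~\ref{ass:V} and~\ref{ass:data} hold, and let $u_0:=V(s_d(\rho_0,w_0),w_0)$ satisfy $\esssup u_0<1$. Fix $\lambda$, $\gamma$, $\nu$, $K$. Let $p=p_\eta\to p_0\in[0,1]$ and assume that~\eqref{eq:stab} holds for $p=p_0$. Then the GSOM~\eqref{eq:macro}, \eqref{eq:GSOM} has a unique entropy solution. Moreover:
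\begin{enumerate}[label=(\roman*)]
\item if $p_\eta/\eta\to+\infty$ then $f^\eta$ converges to its local Maxwellian $\rho\,\delta(s-s_d(\rho,w))$ in the sense of~\eqref{eq:conv1}, \eqref{eq:conv2};
\item if this convergence holds and $u_0$ is not a.e.\ constant then $p_\eta/\eta\to+\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
For small $\eta$, Theorem~\ref{thm:H} applies with uniform constants. The initial value of $\ave{H}$ is bounded by~\eqref{eq:H.coercive}, so
$$ \aave{d^2}\leq C\eta, \qquad p_\eta\aave{H-E}\leq C\eta. $$
Lemma~\ref{lem:gaps} gives~\eqref{eq:P1}.

(i) In this case $\aave{H-E}\to 0$. Since $U$ and $E$ are uniformly Lipschitz in $w$, from~\eqref{eq:H.coercive} and~\eqref{eq:w} we obtain~\eqref{eq:P2} with $\cU$ given by~\eqref{eq:U.GSOM}. Proposition~\ref{prop:limit} gives~\eqref{eq:conv1}. It also proves that the entropy solution exists, because there is always a family $p_\eta\to p_0$ with $p_\eta/\eta\to+\infty$.

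By~\eqref{eq:H.coercive} and~\eqref{eq:conv1}, $V(s,W)-V(h,W)\to 0$ in measure, where $h=S(\partial_mX-1,W)$ and $V(h,W)\leq a_0<1$. By concavity, the inverse of $V(\cdot,w)$ is Lipschitz on $[0,\frac{1+a_0}{2}]$, uniformly in $w$. Hence $s-h\to 0$ in measure. Finally, $s\leq s_1+c\tau+c(H-E)$, where $\tau$ is bounded in mean square and $H-E$ tends to zero in mean. This proves~\eqref{eq:conv2}.

(ii) Suppose that $p_\eta/\eta$ is bounded along a sequence. Then $p_0=0$, so $A\to\lambda\gamma>\sigma$. Both observables $\pm(Ag-s)$ are admissible, and $\cR(Ag-s)=B(s-S)$. For a periodic test function $\varphi(t,y)\geq 0$ supported in $0<t<T$, Lemma~\ref{lem:balance} thus gives the identity
$$ \aave{(Ag-s)(\partial_t\varphi-d\,\partial_y\varphi/\tau)}+\frac{B}{\eta}\aave{\varphi\,(s-S(g,w))}=0. $$
By~\eqref{eq:conv1} and~\eqref{eq:conv2}, $\aave{|s-S(g,w)|}\to 0$, while $B/\eta$ is bounded. The term containing $d$ vanishes as well. In the limit we find
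$$ \partial_t\bigl[\lambda\gamma\,\partial_mX-S(\partial_mX-1,W)\bigr]=0. $$
The expression in brackets is strictly increasing in $\partial_mX$, so $\partial_mX=X_0'$ at all times. Then $\partial_tX=u_0\circ X_0$ and $\partial_m\partial_tX=0$, that is, $u_0$ is constant.
\end{proof}

If $\sigma<\lambda\gamma(1-\gamma L)$ and $K$ is as in~\eqref{eq:stab}, the theorem applies to every fixed $p>0$ and also to vanishing penetration rates. What matters is then the nominal number $p/\eta$ of driver-assist vehicles rather than their percentage. We recall, however, that $\Theta$ is drawn anew at each interaction, as in~\cite{CPT}. The theorem does not describe a fixed subset of equipped vehicles.

\section{Hydrodynamic optimisation}
\label{sect:opt}
The multiscale strategy of~\cite{CPT} designs the recommended headway on the GSOM and then implements it in the binary rule. We can now justify this strategy for feedbacks satisfying our assumptions, also in the presence of shocks.

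Let $G$ be a continuous function with $|G(\tau,s,v,w)|\leq C(1+\tau+s)$. Given a feedback $S$, we define the kinetic and the hydrodynamic costs as
$$ J^\eta(S):=\aave{G(\tau,s,v,w)}, \qquad J(S):=\int_0^T\!\!\int_0^\ell G\left(\frac{1}{\rho},s_d(\rho,w),u,w\right)\rho\,dx\,dt. $$
They are computed on a solution of~\eqref{eq:Enskog} and on the entropy solution of the GSOM, respectively. With a continuous penalisation $F$, the choices $G=-v+\tau F(s\wedge s_1)$ and $G=\tau^{1-r}+\tau F(s\wedge s_1)$, $r>0$, give the flux and congestion functionals of~\cite{CPT}, the former with the opposite sign.

\begin{corollary}
Let $\mathcal{S}$ be a set of feedbacks which is compact for the uniform convergence. Assume that its elements satisfy the hypotheses of Theorem~\ref{thm:GSOM}, with common constants in Assumption~\ref{ass:V}, and that $p_\eta/\eta\to+\infty$. Then $J$ is continuous on $\mathcal{S}$ and $\sup_{\mathcal{S}}|J^\eta-J|\to 0$. In particular, $J$ has a minimiser, and every minimiser $S^\ast$ satisfies
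$$ J^\eta(S^\ast)-\inf_{\mathcal{S}}J^\eta\to 0. $$
\end{corollary}
\begin{proof}
Let $\eta_n\to 0$ and $S_n\to S$ in $\mathcal{S}$. The constants in Theorem~\ref{thm:H} and Lemma~\ref{lem:gaps} do not depend on $n$, and the corresponding functions $U_n$, $E_n$ converge uniformly to $U$, $E$. Hence the proof of Theorem~\ref{thm:GSOM}(i) applies to this sequence, and $J^{\eta_n}(S_n)\to J(S)$. A diagonal argument shows that $J$ is continuous. The uniform convergence then follows from the compactness of $\mathcal{S}$.
\end{proof}

The particular instantaneous controls computed in~\cite{CPT} are not covered. They are constant, increase with the density or depend on its gradient, so they do not satisfy Assumption~\ref{ass:V}.

\section{Conclusions}
\label{sect:conclusions}
We have proved that a nearest-leader Enskog-type equation, with the controlled binary rule of~\cite{CPT}, converges to entropy solutions of high order traffic models for all times. The argument rests on the sign of the crossing term in Lemma~\ref{lem:balance}, which yields an H-theorem, and on a uniqueness criterion requiring a single entropy. Under the slope condition~\eqref{eq:stab}, the GSOM emerges as soon as the penetration rate dominates the Knudsen number. It may then be used to design the control.

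Some questions remain open. We have imposed a locally single-valued marker, and we do not know whether this property persists across shocks when each vehicle carries its own marker. Our derivation of the third order model needs quasi-invariant interactions, and the transition regime in which $p$ is comparable to $\eta$ is not treated. Finally, vacuum and non-concave speed laws lie outside the reach of the single entropy used here.

\begin{thebibliography}{99}

\bibitem{AKMR}
A.~Aw, A.~Klar, T.~Materne, and M.~Rascle.
Derivation of continuum traffic flow models from microscopic follow-the-leader models.
{\em SIAM J. Appl. Math.}, 63(1):259--278, 2002.

\bibitem{AR}
A.~Aw and M.~Rascle.
Resurrection of ``second order'' models of traffic flow.
{\em SIAM J. Appl. Math.}, 60(3):916--938, 2000.

\bibitem{BD}
A.~Blanchet and P.~Degond.
Topological interactions in a Boltzmann-type framework.
{\em J. Stat. Phys.}, 163:41--60, 2016.

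\bibitem{BS}
A.~Bressan and W.~Shen.
On traffic flow with nonlocal flux: a relaxation representation.
{\em Arch. Ration. Mech. Anal.}, 237:1213--1236, 2020.

\bibitem{CC}
Y.~Chabrillac and J.-P. Crouzeix.
Continuity and differentiability properties of monotone real functions of several real variables.
{\em Math. Programming Stud.}, 30:1--16, 1987.

\bibitem{CLL}
G.-Q. Chen, C.~D. Levermore, and T.-P. Liu.
Hyperbolic conservation laws with stiff relaxation terms and entropy.
{\em Comm. Pure Appl. Math.}, 47(6):787--830, 1994.

\bibitem{CPT}
F.~A. Chiarello, B.~Piccoli, and A.~Tosin.
Multiscale control of generic second order traffic models by driver-assist vehicles.
{\em Multiscale Model. Simul.}, 19(2):589--611, 2021. arXiv:2008.07439.

\bibitem{CT}
F.~A. Chiarello and A.~Tosin.
Macroscopic limits of non-local kinetic descriptions of vehicular traffic.
{\em Kinet. Relat. Models}, 16(4):540--564, 2023.

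\bibitem{CY}
Y.-P. Choi and S.-B. Yun.
Existence and hydrodynamic limit for a Paveri-Fontana type kinetic traffic model.
{\em SIAM J. Math. Anal.}, 53(2):2631--2659, 2021.

\bibitem{CMR}
R.~M. Colombo, F.~Marcellini, and M.~Rascle.
A 2-phase traffic model based on a speed bound.
{\em SIAM J. Appl. Math.}, 70(7):2652--2666, 2010.

\bibitem{DOW}
C.~De~Lellis, F.~Otto, and M.~Westdickenberg.
Minimal entropy conditions for Burgers equation.
{\em Quart. Appl. Math.}, 62(4):687--700, 2004.

\bibitem{DFR}
M.~Di~Francesco, S.~Fagioli, and M.~D. Rosini.
Many particle approximation of the Aw-Rascle-Zhang second order model for vehicular traffic.
{\em Math. Biosci. Eng.}, 14(1):127--141, 2017.

\bibitem{DT}
G.~Dimarco and A.~Tosin.
The Aw-Rascle traffic model: Enskog-type kinetic derivation and generalisations.
{\em J. Stat. Phys.}, 178(1):178--210, 2020.

\bibitem{DTZ}
G.~Dimarco, A.~Tosin, and M.~Zanella.
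Kinetic derivation of Aw-Rascle-Zhang-type traffic models with driver-assist vehicles.
{\em J. Stat. Phys.}, 186:17, 2022.

\bibitem{FHS}
S.~Fan, M.~Herty, and B.~Seibold.
Comparative model accuracy of a data-fitted generalized Aw-Rascle-Zhang model.
{\em Netw. Heterog. Media}, 9(2):239--268, 2014.

\bibitem{GM}
G.~Guerra and D.~Meroni.
Uniqueness of the zero relaxation limit for the Aw-Rascle-Zhang traffic flow model.
Preprint, arXiv:2612.31095, 2026.

\bibitem{Ishii}
H.~Ishii.
Perron's method for Hamilton-Jacobi equations.
{\em Duke Math. J.}, 55(2):369--384, 1987.

\bibitem{KW97}
A.~Klar and R.~Wegener.
Enskog-like kinetic models for vehicular traffic.
{\em J. Stat. Phys.}, 87(1-2):91--114, 1997.

\bibitem{KW00}
A.~Klar and R.~Wegener.
Kinetic derivation of macroscopic anticipation models for vehicular traffic.
{\em SIAM J. Appl. Math.}, 60(5):1749--1766, 2000.

\bibitem{Lebacque}
J.-P. Lebacque, S.~Mammar, and H.~Haj~Salem.
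Generic second order traffic flow modelling.
In {\em Transportation and Traffic Theory 2007}, pages 755--776, 2007.

\bibitem{Panov}
E.~Yu. Panov.
Uniqueness of the solution of the Cauchy problem for a first order quasilinear equation with one admissible strictly convex entropy.
{\em Math. Notes}, 55:517--525, 1994.

\bibitem{Wagner}
D.~H. Wagner.
Equivalence of the Euler and Lagrangian equations of gas dynamics for weak solutions.
{\em J. Differential Equations}, 68(1):118--136, 1987.

\bibitem{Zhang}
H.~M. Zhang.
A non-equilibrium traffic model devoid of gas-like behavior.
{\em Transportation Res. Part B}, 36(3):275--290, 2002.

\end{thebibliography}
\end{document}
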